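# The Optimal Exponent of Monotone Gibbs Annealing over Simplices, with Applications in Polynomial Portfolio Management

Claude

*Autonomous unpublished manuscript*

**Abstract.** Langevin Multiplicative Weights Update (LMWU) seeks a global minimum over a product of $N$ simplices with $n$ vertices each by sampling a Gibbs measure. We determine how much this approach can gain from a better geometry, reference measure or cooling schedule. We consider all Markov chains that start from a reference measure independent of the objective, cool monotonically, preserve the current Gibbs measure, and take steps of normalized $\ell_1$-length at most a fixed $\rho<2$. For $1$-smooth objectives of bounded range, the optimal number of steps for expected last-iterate error $\delta$ is
$$n^{(2-\rho^2/2+o(1))N/\delta^2}$$
as $\delta\to0$ and $\log n/\log(1/\delta)\to\infty$. The lower bound is attained by quadratics, and it holds even if the schedule and the kernels are designed with full knowledge of the objective. We prove a corresponding bound on log-Sobolev constants. For polynomial portfolios, every risk preference with positive weight on the mean either always gives a convex loss, or requires $n^{\Theta(1/\delta^2)}$ steps of such chains in the same regime.

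## 1 Introduction

The subject of this paper is the cost of solving
$$\min_{x\in\mathcal X}f(x),\qquad \mathcal X=\Delta^N,\qquad \Delta=\Big\{x\in\mathbb R^n_{\ge0}:\sum_s x_s=1\Big\},\tag{1}$$
by sampling, when $f$ is smooth and nonconvex. Feng, Wang and Xie (2025) introduced LMWU for this problem and applied it to polynomial portfolios. Following Raginsky, Rakhlin and Telgarsky (2017), they split the error into the bias of a Gibbs measure and a sampling error. The second part is controlled by a log-Sobolev constant $\alpha$, whose dependence on $n$, $N$ and the accuracy $\delta$ is not quantified.

There is reason to hope for a good dependence. Multiplicative weights are valued for their mild dependence on $n$. Moreover, grid search approximates the minimum of a fixed-degree polynomial over a simplex with $n^{O(1/\delta)}$ evaluations (Bomze and de Klerk 2002; de Klerk, Laurent and Parrilo 2006). A sampler also leaves much to be designed: one can change the metric, favor sparse points, add momentum, or lower the temperature gradually. We optimize over such choices simultaneously and find that the best exponent is quadratic in $1/\delta$.

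**Theorem 1.1 (Informal).** *Let $\delta$ be small and let $n$ exceed a large power of $1/\delta$. Consider Gibbs-preserving chains with short steps and monotone cooling, started from a reference measure that does not depend on $f$. The best such chain needs about $n^{2N/\delta^2}$ steps, in the worst case over bounded $1$-smooth $f$, for its last iterate to have expected error $\delta$.*

| Lower bound | Growing dimension | Varying temperature | Any invariant kernel with bounded steps | Reference measure tuned to $n,\delta$ |
|---|:-:|:-:|:-:|:-:|
| Hajek 1988; Holley, Kusuoka and Stroock 1989 | ✗ | ✓ | ✗ | ✗ |
| Chen et al. 2023 (independent sets) | ✓ | ✓ | ✗ | ✗ |
| Ozgul et al. 2026 | ✓ | ✗ | ✗ | ✗ |
| This work | ✓ | ✓ (monotone) | ✓ | ✓ |

*Table 1: Comparison with earlier lower bounds.*

**Other related works.** Classical annealing theory fixes the landscape and lets the temperature tend to zero. Kontoyiannis and Meyn (2026) compare annealing with restarts in that limit. Monmarché (2015) argues heuristically that no Gibbs-preserving process with small increments should beat the Arrhenius time. Lemma 3.4 below is a non-asymptotic bound of this kind.

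Herman et al. (2025) and Ozgul et al. (2026) give lower bounds exponential in the dimension at fixed temperature. The latter also show that cooling can remove such bounds, so slow mixing alone would not prove our theorem. Bounds valid for all schedules are known for the Metropolis process on independent sets (Chen et al. 2023) and for geometric tempering from a Gaussian (Chehab et al. 2024). Each concerns a specified dynamics and reference measure. On the positive side, the recent Euclidean guarantees of Naldi et al. (2026) are polynomial in $1/\alpha$.

## 2 Preliminaries

**Norm and smoothness.** We write $x_{is}$ for the weight that agent $i$ puts on action $s$, and $f^*=\min_{\mathcal X}f$. We use the norm
$$\|v\|^2=\frac1N\sum_{i=1}^N\|v_i\|_1^2,$$
in which $\mathcal X$ has diameter $2$. A vector $v$ is *tangent* if each block $v_i$ sums to zero. The class $\mathcal F$ consists of the $C^2$ functions on $\mathcal X$ with
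$$\max f-\min f\le2,\qquad |\nabla^2f(x)[v,v]|\le\|v\|^2\quad\text{for all tangent }v.$$

**Gibbs measures.** Given a probability measure $\pi$ on $\mathcal X$, called the *reference measure*, put
$$\mu_\beta=e^{-\beta f}\pi,\qquad \nu_\beta=\mu_\beta/\mu_\beta(\mathcal X).$$

**Shahshahani geometry.** The Shahshahani metric is $|v|_x^2=\sum_{i,s}v_{is}^2/x_{is}$. By Cauchy–Schwarz, $|v|_x\ge\|v\|$. The coordinates $2\sqrt{x_{is}}$ identify each open simplex isometrically with an orthant of a sphere. The normalized volume is a product of Dirichlet$(\frac12,\dots,\frac12)$ laws.

**Log-Sobolev inequality.** Given a Riemannian metric, $\nu$ satisfies the log-Sobolev inequality with constant $\alpha$ if $\mathrm{Ent}_\nu(g^2)\le\frac2\alpha\int|\mathrm{grad}\,g|^2d\nu$ for all bounded smooth $g$. Linearizing at $g=1$ gives
$$\alpha\,\mathrm{Var}_\nu(g)\le\int|\mathrm{grad}\,g|^2\,d\nu.\tag{2}$$

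## 3 Main Results

### 3.1 From Langevin MWU to Annealers

LMWU is designed to follow a diffusion that preserves $\nu_\beta$, with $\pi$ the Shahshahani volume. We retain only the invariance and the shortness of the steps. Let $X_0,\dots,X_T$ be a Markov chain with kernels $P_1,\dots,P_T$.

**Assumption 1.** $X_0\sim\pi$.

**Assumption 2.** There are deterministic $0=\beta_0\le\beta_1\le\dots\le\beta_T<\infty$ with $\nu_{\beta_t}P_t=\nu_{\beta_t}$ for all $t\ge1$.

**Assumption 3.** Almost surely, $\|X_t-X_{t-1}\|\le\rho$ for all $t\ge1$.

A chain satisfying Assumptions 1 and 2 is an *annealer* for $(f,\pi)$. It has *step length* $\rho$ if it also satisfies Assumption 3. The kernels need not be reversible, and both the kernels and the schedule may depend on $f$ in any way.

Langevin diffusions started from $\pi$ and observed at discrete times are annealers, and so are their Metropolis-adjusted discretizations. An unadjusted discretization, such as LMWU as stated, need not satisfy Assumption 2. For these, Theorem 3.2 limits the guarantees obtainable from a log-Sobolev inequality.

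### 3.2 Main Theorem

Throughout, $\kappa=2-\rho^2/2$.

**Theorem 3.1.** *Fix $\rho\in(0,2)$ and $\eta\in(0,1)$. There is $C=C(\rho,\eta)$ such that the following hold for all $0<\delta\le1/C$, $n\ge C/\delta^2$ and $N\ge1$.*

*(i) For every $\pi$ there is a quadratic $f\in\mathcal F$ such that every annealer for $(f,\pi)$ with step length $\rho$ and*
$$T\le(n\delta^2)^{(1-\eta)\kappa N/\delta^2}$$
*satisfies $\mathbb Ef(X_T)-f^*>\delta$ and $\mathbb P(f(X_T)\le f^*+\delta)\le\eta$. This remains true if $f$ is replaced by any continuous function within $\delta/C$ of it in the supremum norm.*

*(ii) There are $\pi$ and $T\le n^{(1+\eta)\kappa N/\delta^2}$ such that every $f\in\mathcal F$ admits an annealer for $(f,\pi)$ with step length $\rho$ and $\mathbb Ef(X_T)-f^*\le\delta$. It is a Metropolis chain at one temperature, which does not depend on $f$.*

The exponents match when $\log n/\log(1/\delta)\to\infty$. Thus monotone cooling and non-reversibility do not improve even the leading constant of the worst-case exponent. Steps spanning 99% of the diameter change only that constant.

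**Theorem 3.2.** *Fix $\eta\in(0,1)$. There is $C=C(\eta)$ such that the following holds for $0<\delta\le1/C$, $n\ge C/\delta^2$ and $N\ge1$. Take any probability measure $\pi$ on the interior of $\mathcal X$ and any Riemannian metric there with $|v|_x\ge\|v\|$. Then there is a quadratic $f\in\mathcal F$ such that, for every $\beta\ge0$ with $\mathbb E_{\nu_\beta}f-f^*\le\delta$, any log-Sobolev constant of $\nu_\beta$ satisfies*
$$\alpha\le(n\delta^2)^{-(2-\eta)N/\delta^2}.$$
*This also remains true for every continuous function within $\delta/C$ of $f$.*

The reference measure of LMWU itself is exponentially worse than the optimal one.

**Proposition 3.3.** *Let $\pi$ be the normalized Shahshahani volume and fix $\rho\in(0,2)$. There is $C=C(\rho)$ such that, for $0<\delta\le1/C$ and $n\ge C/\delta$, some quadratic $f\in\mathcal F$ has $\mathbb Ef(X_T)-f^*>\delta$ for every annealer with step length $\rho$ and $T\le(1/\delta)^{nN/(C\delta)}$.*

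**Interior minimizers.** Feng, Wang and Xie assume that the minimum is interior. Replace the quadratic $f$ of Theorem 3.1(i) or 3.2 by $f-\varepsilon\sum_{i,s}\sqrt{x_{is}}$, with $\varepsilon>0$ small enough for the theorem to apply. This function is a polynomial in the spherical coordinates, so it is Shahshahani-smooth. Moving mass $t$ into an empty coordinate gains $\varepsilon\sqrt t$ and costs $O(t)$, so all its minimizers are interior.

### 3.3 Outline of Proof

We show that the minimum stays hidden until $\beta\approx4N\delta^{-2}\log n$, and that reaching it afterwards requires climbing to height $\kappa/4$. The product of these two numbers is $\log T$. Proofs not given here are in the Appendix.

An annealer may be far from equilibrium at all times, so we first need an estimate that makes no use of mixing. Write $f_+=\max(f,0)$.

**Lemma 3.4 (Cooling inequality).** *Let $f$ be bounded and measurable, and let $(X_t)$ be any annealer for $(f,\pi)$. Let $0<b\le\beta_*$, and let $t_*$ be the last time with $\beta_t\le\beta_*$. If $A,W$ are measurable and $f\ge h$ on $W$, then*
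$$\mathbb P\big(X_{t_*}\in A,\text{ or }X_t\in W\text{ for some }t\ge t_*\big)\le b\int f_+\,d\pi+\Big(\mu_{\beta_*}(A)+(T+1)e^{-\beta_*h}\Big)^{b/\beta_*}.$$

The proof follows an $L^p$ norm with varying $p$, a device from hypercontractivity (Gross 1975). Here $p$ is proportional to $\beta$, and no functional inequality is needed.

Next we hide a set of actions from $\pi$. A *$K$-set* is a set $S\subset[N]\times[n]$ containing exactly $K$ actions of each agent. Define
$$y(x)=\frac1N\sum_{(i,s)\in S}x_{is},\qquad q(x)=\frac1N\sum_{(i,s)\in S}x_{is}^2.$$
On $\mathcal X$ we have $0\le q\le y\le1$. At the point $x^S$ where each agent is uniform on its actions in $S$, we have $y=1$ and $q=1/K$. If $v$ is tangent, the positive and negative parts of $v_i$ each have mass $\|v_i\|_1/2$. Hence
$$4y(v)^2\le\|v\|^2,\qquad 2q(v)\le\|v\|^2.\tag{3}$$

**Lemma 3.5.** *Let $1\le K\le n$ and $\ell=\lfloor n/K\rfloor$, and let $B,\zeta>0$ satisfy $B\zeta e^{B\zeta^2/4}\le\ell$. For every $\pi$ there is a $K$-set with*
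$$\int y\,d\pi\le\frac2\ell,\qquad\int e^{NB(\zeta y-q)}\,d\pi\le2e^N.$$

The scale $\zeta\asymp\sqrt{\log n/B}$ is familiar from convex aggregation (Tsybakov 2003). The two lemmas combine as follows.

**Proposition 3.6.** *Fix $a>0$, $D\ge1$, $\rho\in(0,2)$ and $\theta\in(0,\frac1{10}]$, and put $\Lambda=a(1-\rho^2/4)$. There is $C$, depending only on these, with the following property. Let $0<\gamma\le1/C$, $m:=n\gamma^2\ge C$ and $K=\lceil D/(\theta\gamma)\rceil$. For every $\pi$ there is a $K$-set such that, whenever a measurable $f$ satisfies*
$$a\,y(1-y)+q-\gamma y-\theta\gamma/8\ \le\ f\ \le\ Dy,\tag{4}$$
*every annealer for $(f,\pi)$ with step length $\rho$ and $T\le m^{(1-5\theta)\Lambda N/\gamma^2}$ has*
$$\mathbb P\big(f(X_T)<-\theta\gamma/8\big)\le\theta.$$

*Proof of Theorem 3.1(i).* Apply Proposition 3.6 with $a=2$, $D=3$, $\theta=\eta/30$ and $\gamma=\delta/(1-3\theta)$, so that $\Lambda=\kappa$. Take
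$$f=2y(1-y)+q-\gamma y.\tag{5}$$
Its values lie in $[-\gamma,9/8]$ and $\nabla^2f[v,v]=2q(v)-4y(v)^2$, so $f\in\mathcal F$ by (3).

Let $\tilde f$ be continuous and within $\theta\gamma/16$ of $f$. Subtracting a constant changes neither the annealers nor the errors, so we may assume $f-\theta\gamma/8\le\tilde f\le f$. Then $\tilde f$ satisfies (4), and $\tilde f^*\le f(x^S)\le-(1-\theta)\gamma$.

We have $m\ge n\delta^2$ and $(1-5\theta)/\gamma^2\ge(1-11\theta)/\delta^2$, so the proposition covers the stated range of $T$. With probability at least $1-\theta$, the error is therefore at least $(1-2\theta)\gamma>\delta$. Its expectation is at least $(1-\theta)(1-2\theta)\gamma>\delta$. ∎

For part (ii), we show that no function in $\mathcal F$ is worse than (5), either in the sparsity it demands or in its barrier. Let $\Gamma_k$ be the set of points of $\mathcal X$ with all coordinates in $\frac1k\mathbb Z$. Then $|\Gamma_k|\le n^{kN}$.

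**Lemma 3.7.** *Let $f\in\mathcal F$ and let $z$ minimize $f$ on $\Gamma_k$.*

*(a) $f(z)\le f^*+1/k$.*

*(b) If $\rho\in(0,2)$ and $k\ge4/\rho$, every $x\in\Gamma_k$ is joined to $z$ by a path in $\Gamma_k$ with at most $k$ steps, each of length at most $\rho$, on which $f\le f(x)+\kappa/4+6/k$.*

For quadratics on one simplex, a bound of the form (a) is due to Bomze and de Klerk (2002). The passage from paths to a spectral gap below is the standard argument of Holley and Stroock (1988).

*Proof of Theorem 3.1(ii).* Let $k=\lceil2/\delta\rceil$, let $\pi$ be uniform on $\Gamma=\Gamma_k$, and put
$$\beta=\frac{kN\log n}{\delta/2-\delta^2},\qquad \nu=\nu_\beta,\qquad h=\frac\kappa4+\frac6k.$$
We have $\beta\,\mathbb E_\nu f+\mathrm{KL}(\nu|\pi)=-\log\mu_\beta(\mathcal X)\le\beta f(z)+\log|\Gamma|$. With Lemma 3.7(a), this gives $\mathbb E_\nu f-f^*\le\delta-\delta^2$.

From $x$, propose a uniform $x'\in\Gamma$. Reject it if $\|x'-x\|>\rho$, and otherwise accept it with probability $\frac12\min\{1,\nu(x')/\nu(x)\}$. This chain is lazy and reversible. Let $\mathcal E$ be its Dirichlet form.

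Each edge $(u,u')$ on the path from $x$ to $z$ carries stationary flow at least $\nu(x)e^{-\beta h}/(2|\Gamma|)$. Hence $\nu(x)(g(u)-g(u'))^2\le2|\Gamma|e^{\beta h}\mathcal E(g)$ for every function $g$, and
$$\mathrm{Var}_\nu(g)\le\sum_x\nu(x)(g(x)-g(z))^2\le t_{\rm rel}\,\mathcal E(g),\qquad t_{\rm rel}:=2k^2|\Gamma|^2e^{\beta h}.$$

A lazy reversible chain with spectral gap at least $1/t_{\rm rel}$ is within total variation $\varepsilon$ of $\nu$ after $t_{\rm rel}\log(1/(\varepsilon\min\nu))$ steps (Levin and Peres 2017, Theorem 12.4). Here $\min\nu\ge e^{-2\beta}/|\Gamma|$. Taking $\varepsilon=\delta^2/2$ gives expected error at most $\delta$, with
$$\log T\le\beta h+O(kN\log n)=(\kappa+O(\delta))\,N\delta^{-2}\log n.\qquad∎$$

**Two extensions.** Lemma 3.4 and its proof hold on any measurable space. The lower bound therefore allows auxiliary variables such as momenta, provided the chain starts from a fixed law $\bar\pi$ on the enlarged space and $P_t$ preserves $e^{-\beta_tf(x)}\bar\pi$. Also, Assumption 3 is used only along trajectories. If a step longer than $\rho$ occurs with probability $p$, the success probability in Theorem 3.1(i) is at most $\eta+p$.

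## 4 Application in Portfolio Management

Let $N=1$ and let $r$ be a bounded random vector of $n$ returns. For a risk preference $\lambda\in\mathbb R^d_{\ge0}$, the expected loss of Feng, Wang and Xie can be written as
$$f_\lambda(x)=-\lambda_1\mathbb E\langle r,x\rangle+\mathbb E\,\varphi(\langle r-\mathbb Er,x\rangle),\qquad\varphi(t)=\sum_{j=2}^d(-1)^j\lambda_jt^j.$$
Steenkamp (2023) gives conditions on $\lambda$ under which this loss is convex when $d=4$. We show that any failure of convexity of $\varphi$ already forces an exponent quadratic in $1/\delta$.

**Theorem 4.1.** *Let $\lambda_1>0$ and $\rho\in(0,2)$. If $\varphi$ is convex on $\mathbb R$, then $f_\lambda$ is convex for every $r$. Otherwise there are $R=R(\lambda)$ and $C=C(\lambda,\rho)$ such that, for $0<\delta\le1/C$ and $n\ge C/\delta^2$:*

*(i) For every $\pi$ there is a finitely supported $r\in[-R,R]^n$ for which every annealer with step length $\rho$ and $T\le(n\delta^2)^{1/(C\delta^2)}$ has $\mathbb Ef_\lambda(X_T)-f_\lambda^*>\delta$.*

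*(ii) For some $\pi$, every $r\in[-R,R]^n$ admits an annealer with step length $\rho$, at most $n^{C/\delta^2}$ steps and expected error at most $\delta$.*

*Proof.* The convex case is immediate. Part (ii) follows from Theorem 3.1(ii), because $f_\lambda/L\in\mathcal F$ for a constant $L=L(\lambda,R)$.

For (i), note that $\varphi''(t)=\sum_jj(j-1)\lambda_j(-t)^{j-2}$ is positive for $t<0$, and is negative at some $u>0$. Choose $\tau>0$ and $0<c_1\le c_2$ such that
$$c_1\le-\varphi''\le c_2\ \text{ on }[u-\tau,u+\tau],\qquad c_1\le\varphi''\le c_2\ \text{ on }[-u-\tau,-u+\tau],$$
and $\omega:=c_1\tau^2/4\le1$. Let $\sigma_0,\dots,\sigma_n$ be independent uniform signs, and let $S\subset[n]$. An independent fair coin chooses between two regimes:
$$\text{boom: }\ r_s=u+(\bar r+\tau\sigma_0)\mathbf 1_{s\in S},\qquad\text{crash: }\ r_s=-u+(\bar r+\tau\sigma_s)\mathbf 1_{s\in S}.$$
The assets in $S$ move together in a boom and independently in a crash. Up to an additive constant, $f_\lambda=-\lambda_1\bar ry+G(y)+H(x)$, where
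$$G(y)=\tfrac12\big[\mathbb E\varphi(u+\tau\sigma_0y)-\varphi(u)\big],\qquad H(x)=\tfrac12\Big[\mathbb E\varphi\Big(-u+\tau\sum_{s\in S}\sigma_sx_s\Big)-\varphi(-u)\Big].$$

We have $G(0)=G'(0)=0$ and $G''\le-2\omega$ on $[0,1]$. Hence
$$\omega y(1-y)\le G(y)-yG(1)\le|G(1)|\,y.$$
Taylor's theorem gives $\omega q\le H\le(c_2/c_1)\omega q$.

Set $\gamma=2\delta/\omega$ and $\bar r=(G(1)+\omega\gamma)/\lambda_1$. The returns are then bounded in terms of $\lambda$ alone. Up to an additive constant, $f_\lambda=\omega\hat f$ with
$$\hat f=\omega^{-1}\big(G(y)-yG(1)+H\big)-\gamma y.$$
This function satisfies (4) with $a=1$ and $D=|G(1)|/\omega+c_2/c_1$.

Take $S$ from Proposition 3.6 with $\theta=1/10$. Then $\hat f(x^S)\le D/K-\gamma\le-0.9\gamma$. An annealer for $f_\lambda$ is an annealer for $\hat f$ with schedule $\omega\beta_t$. In the stated range of $T$, its expected error for $f_\lambda$ is therefore at least $0.9\cdot0.8\,\omega\gamma>\delta$. ∎

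Of the six preferences tested by Feng, Wang and Xie, two have convex $\varphi$: MV, and MVSK, for which $4\varphi''=2-6t+12t^2>0$. The other four (MVS, Increasing, Degenerate and Equal) have $\varphi$ of degree three or five, so the lower bound applies to them.

For MVS, where $\lambda=(\frac13,\frac13,\frac13)$, the extremal quadratic occurs exactly. Take $u=1$ and $\bar r=2\gamma-4$, with shocks $2\sigma_0$ in a boom and $\sigma_s$ in a crash. Then
$$f_\lambda=\tfrac13+\tfrac23\big(2y(1-y)+q-\gamma y\big).$$

## 5 Conclusion

When $n$ is large compared with every power of $1/\delta$, the best exponent of $n$ for annealers with step length $\rho$ is $(2-\rho^2/2+o(1))N/\delta^2$. By Lemma 3.7(a), grid search has exponent $N\lceil1/\delta\rceil$. A sampling method can close this gap only by leaving the model, for example by keeping its best iterate, reheating, adapting the reference measure to $f$, or giving up Gibbs invariance. Our lower bound does not address these options, and we leave open the optimal constant when $n$ is a fixed power of $1/\delta$.

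## Appendix: Missing Proofs

### A.1 Proof of Lemma 3.4

For $\beta\ge b$ and bounded measurable $\phi\ge0$, define
$$M_\beta(\phi)=\|\phi e^{-bf}\|_{L^{\beta/b}(\pi)}=\Big(\int\phi^{\beta/b}\,d\mu_\beta\Big)^{b/\beta}.$$
The two expressions give two properties.

- **(P1)** $M_\beta(\phi)$ is nondecreasing in $\beta$, because $\pi$ is a probability measure.
- **(P2)** If $\mu_\beta P=\mu_\beta$, then $M_\beta(P\phi)\le M_\beta(\phi)$, by Jensen's inequality.

We work backwards in time through three ranges of temperature.

*The range $\beta_t>\beta_*$.* For $t\ge t_*$, let $\phi_t(x)$ be the probability of visiting $W$ at some time in $(t,T]$ when started from $x$ at time $t$. Then $\phi_T=0$ and $\phi_{t-1}=P_t(\mathbf 1_W\vee\phi_t)$. Put $p=\beta_*/b$ and $p_t=\beta_t/b$. For $t>t_*$ we have $p_t\ge p$, and (P2) gives
$$M_{\beta_t}(\phi_{t-1})\le\big(e^{-bhp_t}+M_{\beta_t}(\phi_t)^{p_t}\big)^{1/p_t}\le\big(e^{-bhp}+M_{\beta_t}(\phi_t)^p\big)^{1/p}.$$
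The second inequality is the monotonicity of $\ell_p$ norms on $\mathbb R^2$. By (P1) and backward induction, $M_{\beta_*}(\phi_{t_*})^p\le Te^{-\beta_*h}$. Hence $g_{t_*}:=\mathbf 1_A\vee\mathbf 1_W\vee\phi_{t_*}$ satisfies
$$M_{\beta_*}(g_{t_*})^p\le\mu_{\beta_*}(A)+(T+1)e^{-\beta_*h}.\tag{6}$$

*The range $b<\beta_t\le\beta_*$.* Define $g_{t-1}=P_tg_t$ for $1\le t\le t_*$. The probability to be bounded is $\int g_0\,d\pi$. Let $t_0$ be the last time with $\beta_t\le b$. Applying (P1) and (P2) alternately for $t_0<t\le t_*$ gives
$$\int g_{t_0}\,d\mu_b=M_b(g_{t_0})\le M_{\beta_*}(g_{t_*}).\tag{7}$$

*The range $\beta_t\le b$.* If $0\le\beta\le\beta'$, then $e^{-\beta f}-e^{-\beta'f}\le(\beta'-\beta)f_+$. Since $0\le g_t\le1$ and $P_t$ preserves $\mu_{\beta_t}$, for $1\le t\le t_0$ we get
$$\int g_{t-1}\,d\mu_{\beta_{t-1}}\le\int g_t\,d\mu_{\beta_t}+(\beta_t-\beta_{t-1})\int f_+\,d\pi.$$
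Sum over $t$, and then raise $\beta_{t_0}$ to $b$ in the same way. This yields
$$\int g_0\,d\pi\le\int g_{t_0}\,d\mu_b+b\int f_+\,d\pi.$$
Together with (6) and (7), this proves the lemma. ∎

### A.2 Proof of Lemma 3.5

For each agent, fix $K$ disjoint blocks of $\ell$ actions. Form $S$ by choosing one action from each block, uniformly and independently. Fix $x\in\mathcal X$. Then $\mathbb E_S\,y(x)\le1/\ell$.

For $t\ge0$, the function $\psi(t)=B(\zeta t-t^2)$ is at most $\min\{B\zeta t,B\zeta^2/4\}$. Using $e^\psi\le1+\psi_+e^{\psi_+}$, we obtain
$$e^{\psi(t)}\le1+B\zeta t\,e^{B\zeta^2/4}\le1+\ell t.$$
Now $NB(\zeta y-q)=\sum_{(i,s)\in S}\psi(x_{is})$. A block on which $x$ has total mass $w$ contributes a factor at most $1+w\le e^w$ to the expectation of the exponential. The masses sum to at most $N$, so $\mathbb E_S\,e^{NB(\zeta y-q)}\le e^N$.

By Fubini's theorem,
$$\mathbb E_S\Big[\ell\int y\,d\pi+e^{-N}\int e^{NB(\zeta y-q)}\,d\pi\Big]\le2.$$
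Some $S$ makes the bracket at most $2$. ∎

### A.3 Proof of Proposition 3.6

All requirements that $\gamma$ be small and $m$ be large depend only on $a,D,\rho,\theta$. Set
$$\zeta=(1+\theta)\gamma,\qquad B=\frac{4(1-\theta)\log m}{\zeta^2},\qquad\beta_*=NB,\qquad b=\frac{8\log m}{\theta\gamma}.$$
Then $B\ge4(1-3\theta)\gamma^{-2}\log m$, and $b\le\beta_*$ for small $\gamma$. Since $K\le2D/(\theta\gamma)\le n$, for large $m$ we have
$$\ell\ge\frac n{2K}\ge\frac{\theta m}{4D\gamma}\ge\frac{4m^{1-\theta}\log m}{\gamma}\ge B\zeta e^{B\zeta^2/4}.$$
Take $S$ from Lemma 3.5, and put
$$A=\{y\ge\tfrac12\},\qquad W=\{|y-\tfrac12|\le\rho/4\}.$$

*Outside $A$.* Here $f\ge(a/2-\gamma)y-\theta\gamma/8\ge-\theta\gamma/8$. It therefore suffices to prove $\mathbb P(X_T\in A)\le\theta$.

*On $A$.* Here $f\ge q-\zeta y+3\theta\gamma/8$. Since $B\theta\gamma\ge12$ for small $\gamma$,
$$\mu_{\beta_*}(A)\le2e^Ne^{-3\beta_*\theta\gamma/8}\le\tfrac12e^{-\beta_*\theta\gamma/8}.$$

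*On $W$.* Here $f\ge\Lambda/4-2\gamma\ge h:=(1-\theta)\Lambda/4+\theta\gamma/8$ for small $\gamma$. Moreover,
$$\beta_*(h-\theta\gamma/8)\ge(1-4\theta)\Lambda N\gamma^{-2}\log m.\tag{8}$$
The bound on $T$ then gives
$$(T+1)e^{-\beta_*h}\le2m^{-\theta\Lambda N/\gamma^2}e^{-\beta_*\theta\gamma/8}\le\tfrac12e^{-\beta_*\theta\gamma/8}.$$

Since $\int f_+d\pi\le2D/\ell$, the right side of Lemma 3.4 is at most
$$\frac{2Db}\ell+e^{-b\theta\gamma/8}\le\frac{64D^2\log m}{\theta^2m}+\frac1m\le\theta.\tag{9}$$

By (3), one step changes $y$ by at most $\rho/2$. If $X_T\in A$ and $X_{t_*}\notin A$, some step after time $t_*$ crosses the level $y=\frac12$, and one of its endpoints lies in $W$. So, almost surely, $X_T\in A$ implies the event of Lemma 3.4. ∎

### A.4 Proof of Theorem 3.2

Use the construction in the proof of Theorem 3.1(i) with $\rho=\theta=\eta/30$, and the notation of A.3. Let $f$ denote (5) or its shifted perturbation. Suppose $\mathbb E_{\nu_\beta}f-f^*\le\delta$.

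The error outside $A$ is at least $(1-2\theta)\gamma$, so $\nu_\beta(A)>\theta$. Consider the one-step annealer that draws $X_1$ from $\nu_\beta$. If $\beta\le\beta_*$, then $t_*=1$, and Lemma 3.4 with (9) gives $\nu_\beta(A)\le\theta$. Hence $\beta>\beta_*$.

Let $g$ be a smooth function of $y$ that vanishes for $y\le\frac12-\frac\theta4$, equals $1$ for $y\ge\frac12$, and has slope at most $8/\theta$ in absolute value. By (3) and the hypothesis on the metric, $|\mathrm{grad}\,g|\le(4/\theta)\mathbf 1_W$.

Markov's inequality gives $\pi(y\le4/\ell)\ge\frac12$. On this set $g=0$ and $f\le12/\ell$, so $\mu_\beta(g=0)\ge\frac12e^{-12\beta/\ell}$. Since $\mathrm{Var}_{\nu_\beta}(g)\ge\nu_\beta(A)\,\nu_\beta(g=0)$, inequality (2) yields
$$\alpha\le\frac{16\theta^{-2}\mu_\beta(W)}{\theta\,\mu_\beta(g=0)}\le32\theta^{-3}e^{-\beta(h-12/\ell)}.$$
For large $m$ we have $12/\ell\le\theta\gamma/8$. Using $\beta>\beta_*$ and (8), with $\Lambda\ge2(1-\theta)$, we conclude that
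$$\alpha\le32\theta^{-3}(n\delta^2)^{-(2-22\theta)N/\delta^2}\le(n\delta^2)^{-(2-\eta)N/\delta^2}.\qquad∎$$

### A.5 Proof of Proposition 3.3

Let $\gamma=2\delta$, $y=\frac1N\sum_ix_{i1}$ and $f=2y(1-y)-\gamma y\in\mathcal F$. Define $A$ and $W$ as in A.3. Then $f^*=-\gamma$ and $\int f_+d\pi\le2/n$. Also $f\ge0$ outside $A$, $f\ge1-y-\gamma$ on $A$, and $f\ge h:=\kappa/4-\gamma$ on $W$.

Under $\pi$, the variables $1-x_{i1}$ are independent with law $\mathrm{Beta}(\frac{n-1}2,\frac12)$. This law has an increasing likelihood ratio with respect to $\mathrm{Beta}(\frac{n-1}2,1)$, so $\pi(1-x_{i1}\le t)\le t^{(n-1)/2}$. With $B=\frac{n-1}{8\gamma}\log\frac1{4\gamma}$, it follows that
$$\int e^{-B(1-x_{i1})}d\pi\le(4\gamma)^{(n-1)/2}+e^{-4B\gamma}=2e^{-4B\gamma}.$$

For $\beta_*=NB$ and $C$ large, we get $\mu_{\beta_*}(A)\le2^Ne^{-3\beta_*\gamma}\le\frac12e^{-\beta_*\gamma}$. The bound on $T$ implies $T\le e^{\beta_*\kappa/8}$, and hence $(T+1)e^{-\beta_*h}\le\frac12e^{-\beta_*\gamma}$. Lemma 3.4 with $b=2/\gamma\le\beta_*$ and the crossing argument of A.3 give
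$$\mathbb P(X_T\in A)\le\frac4{n\gamma}+e^{-2}<\frac12.$$
The expected error therefore exceeds $\gamma/2=\delta$. ∎

### A.6 Proof of Lemma 3.7

(a) We use randomized pipage rounding, an idea that goes back to Ageev and Sviridenko (2004). The function $f(x)-\frac1N\|x\|_2^2$ is concave in each direction $e_{is}-e_{is'}$, because $\|e_{is}-e_{is'}\|^2=4/N$ equals the second derivative of $\frac1N\|x\|_2^2$ in that direction.

Start from a minimizer $x^*$. If an agent has a coordinate outside $\frac1k\mathbb Z$, it has two. Move mass between them until one reaches a neighboring multiple of $1/k$, choosing the direction at random so that the move has mean zero. After finitely many moves we reach a random point $Y\in\Gamma_k$ with $\mathbb EY=x^*$.

Each $Y_{is}$ is $x^*_{is}$ rounded up or down, so $\mathrm{Var}(Y_{is})\le x^*_{is}/k$. By concavity along each move,
$$f(z)\le\mathbb Ef(Y)\le f^*+\frac1N\sum_{i,s}\mathrm{Var}(Y_{is})\le f^*+\frac1k.$$

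(b) Represent each $x_i$ and each $z_i$ by a list of $k$ actions, each of weight $1/k$. Let $v^l$ be the move that, for every agent, replaces the $l$-th entry of its list for $x$ by the $l$-th entry of its list for $z$. Then $\|v^l\|\le2/k$ and $z-x=\sum_lv^l$. Applying any subset of these moves to $x$ gives a point of $\Gamma_k$.

We order the moves greedily. Put $w_k=x$. At $w_j$, where $j$ moves remain, apply the one that minimizes $\langle\nabla f(w_j),v^l\rangle$ to obtain $w_{j-1}$. Thus $w_0=z$.

Let $F_j=f(w_j)-f(z)\ge0$. Since $\|z-w_j\|\le2j/k$, smoothness gives $\langle\nabla f(w_j),z-w_j\rangle\le-F_j+2j^2/k^2$. The chosen move does at least as well as the average of the $j$ remaining ones, so
$$F_{j-1}\le\Big(1-\frac1j\Big)F_j+\frac{2(j+1)}{k^2}.$$
For $j\ge2$ this reads
$$\frac{F_{j-1}}{j-1}\le\frac{F_j}j+\frac2{k^2}\Big(1+\frac2{j-1}\Big).$$
Summing gives $F_j/j\le F_k/k+2(k-j)(1+2/j)/k^2$ for $j\ge1$. Therefore, for all $0\le j\le k$,
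$$f(w_j)\le f(x)+\frac12-2\Big(\frac jk-\frac12\Big)^2+\frac4k.$$

Delete the points $w_j$ with $|j/k-\frac12|<\rho/4-1/k$. The endpoints remain, because $\rho<2$. If any points are deleted, the two that border the gap satisfy $|j/k-\frac12|<\rho/4$, so they are within distance $\rho$ of each other. All other steps have length at most $2/k\le\rho$. At every remaining point,
$$f(w_j)-f(x)\le\frac12-2\Big(\frac\rho4-\frac1k\Big)^2+\frac4k\le\frac\kappa4+\frac6k.\qquad∎$$
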